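# A SHORT PROOF OF THE BÁRÁNY–EDMONDS–WOLSEY THEOREM ON PACKING SUBTREES OF A TREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bárány, Edmonds and Wolsey showed that the linear program for packing subtrees into a rooted tree, with nonnegative capacities that do not decrease away from the root, is solved by superposing optimal 0-1 packings of the branches. We prove this without duality or dynamic programming, by cutting any feasible solution into 0-1 packings in one pass through the tree. Their theorem on covering by a fork-free family with nonnegative costs also receives a short proof.

## 1. Introduction

Let $R$ be a tree on a set $V$ of $n$ vertices, and let $[u,v]$ be the path between $u$ and $v$. For real weights $c(u,v)$ and capacities $a(v)$, consider the linear program

$$(P_2)\qquad \max\ c\cdot x=\sum_{u,v\in V}c(u,v)\,x(u,v):\quad x\in Q_2,$$

where $Q_2$ consists of the vectors $x\ge 0$ with

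$$\sum_{u}x(u,v)\le a(v)\qquad (v\in V),\tag{1}$$

$$x(u,v)\le x(u,w)\qquad (u,v\in V,\ w\in[u,v]).\tag{2}$$

The names of the problems are those of Bárány, Edmonds and Wolsey [2].

Some notation is needed for their result. Fix a root $r$, and write $v\le w$ when $v\in[r,w]$. Let $p(v)$ be the parent of $v$, let $S(v)$ be its set of children, and let $R(v)=\{w:w\ge v\}$ be the branch at $v$. **Throughout, $a$ is real valued, nonnegative and monotone:** $v\le w$ implies $a(v)\le a(w)$. With the convention $a(p(r))=0$, put

$$\delta(v)=a(v)-a(p(v))\ge 0 .$$

A 0-1 vector $z$ satisfies (2) exactly when each set $\{v:z(u,v)=1\}$ is empty or is a subtree containing $u$. If these subtrees are pairwise disjoint and lie in $W\subseteq V$, we call $z$ a *1-packing of $W$*. Let $x^v$ be any 1-packing of $R(v)$ of maximum weight, and put $H(v)=c\cdot x^v$. The main theorem of [2], Theorem 3 there, says that $\sum_v\delta(v)x^v$ is an optimal solution of $P_2$.

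The proof in [2] builds a dual solution of the same value, rerooting the tree at every vertex to do so. The case $a\equiv1$ was extended to restricted families of subtrees by Aghezzaf, Magnanti and Wolsey [1]; see also [6]. To my knowledge these later treatments also rest on dynamic programming and duality. Such an argument must find prices for the vertices, show that no subtree outweighs its price, and then pass from subtrees to fractional solutions of (2).

The proof in Section 2 needs none of these steps. Each number $x(u,v)$ is represented by a subset of $[0,a(v))$. In going from a vertex to a child, we first shrink the sets that are too long and then enlarge those that are too short. Every point of the line then determines a 1-packing, and the theorem follows by integration.

Representing coordinates by sets in order to prove a convex hull description is the method of Zuckerberg [8]. It was simplified by Gupte, Kalinowski, Rigterink and Waterer [5], and Bärmann and Schneider [3] applied it to lot sizing, among other problems. Our construction is akin to the greedy colouring of triangulated graphs [4]. For $a\equiv 1$ it amounts to gluing maximal couplings along a tree, a familiar device in probability (compare [7]). What is offered here is the observation that this construction proves the theorem of [2] outright, for all monotone capacities.

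Section 3 applies the same argument to the other packing polytope of [2]. Section 4 treats the covering problem. Equality constraints, integer decompositions and dual prices are discussed in Section 5.

## 2. Packing with arbitrary subtrees

The subsets of the line used below are finite unions of intervals $[\alpha,\beta)$. Such a set contains one of any prescribed smaller length.

**Lemma 1.** *Let $U$ be a finite set and let $x:U\times V\to\mathbf R_+$ satisfy* (1). *Then there are sets $X(u,v)\subseteq[0,a(v))$ of length $x(u,v)$ such that*

(i) *for each $v$, the sets $X(u,v)$, $u\in U$, are pairwise disjoint;*

(ii) *if $v,w$ are adjacent and $x(u,v)\le x(u,w)$, then $X(u,v)\subseteq X(u,w)$.*

**Proof.** Work outwards from the root. At $v$, start with copies of the sets $X(u,p(v))$, or with empty sets if $v=r$. They are disjoint, and they lie in $[0,a(v))$ because $a$ is monotone.

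First shrink every set that is longer than its target $x(u,v)$ to that length. Then enlarge the sets that are too short, one at a time, using points of $[0,a(v))$ not currently in any of the sets. There is room, since no set now exceeds its target and the targets add up to at most $a(v)$.

This keeps (i). Each set has been only shrunk, only enlarged, or left alone, which gives (ii) for the edge between $v$ and $p(v)$. ∎

**Theorem 2** ([2, Theorem 3]). *For nonnegative monotone $a$ and arbitrary $c$, the vector $x^*=\sum_{v}\delta(v)x^v$ is optimal in $P_2$.*

**Proof.** The vector $x^*$ is nonnegative and satisfies (2), since each $x^v$ does. It satisfies (1) because $\sum_u x^*(u,w)\le\sum_{v\le w}\delta(v)=a(w)$.

Let $x\in Q_2$, and take the sets of Lemma 1 with $U=V$. For $t\ge0$, put $z_t(u,v)=1$ if $t\in X(u,v)$, and $z_t(u,v)=0$ otherwise. Then $x=\int_0^\infty z_t\,dt$.

By (ii), applied edge by edge along $[u,v]$, the vector $z_t$ inherits (2) from $x$. By (i), it is therefore a 1-packing of the forest $\{v:a(v)>t\}$. The components of this forest are the branches $R(v)$ with $a(p(v))\le t<a(v)$, and each subtree of the packing lies in one of them. Hence

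$$c\cdot z_t\ \le\sum_{v:\ a(p(v))\le t<a(v)}H(v).$$

Integrating over $t$ gives $c\cdot x\le\sum_v\delta(v)H(v)=c\cdot x^*$. ∎

This completes the proof of the main theorem. Every vertex of $Q_2$ is the unique optimum for some $c$. So every vertex has the form $\sum_v\delta(v)x^v$, and is integral when $a$ is. Taking for $a$ the characteristic function of $R(v)$ shows that $H(v)$ is also the optimal value of the *fractional* packing problem on $R(v)$.

### Computing the packings $x^v$

The recursion of [2] played no part above. We verify it here so that the algorithmic statement is covered as well.

Encode a 1-packing $z$ by labels: $\ell(v)=u$ if $z(u,v)=1$, and $\ell(v)=0$ if $v$ is uncovered. Put $c(0,v)=0$. The labellings that arise are those obeying one rule: a vertex $v$ with label $u\notin\{0,v\}$ passes this label to its neighbour in the direction of $u$.

For $u\in V\cup\{0\}$, let $\varphi_u(v)$ be the maximum of $\sum_{w\in R(v)}c(\ell(w),w)$ over all $\ell:R(v)\to V\cup\{0\}$ that have $\ell(v)=u$ and obey the rule on the edges of $R(v)$. A label belonging to a vertex outside $R(v)$ would be passed all the way up to $v$. Therefore

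$$H(v)=\max\{\varphi_u(v):u\in R(v)\cup\{0\}\}.$$

Let $w\in S(v)$ and $\ell(v)=u$. If $u\in R(w)$, the rule on the edge $vw$ forces $\ell(w)=u$. Otherwise it allows exactly the labels $\ell(w)\in\{u\}\cup R(w)\cup\{0\}$. Thus

$$\varphi_u(v)=c(u,v)+\sum_{w\in S(v)}\begin{cases}\varphi_u(w)&\text{if }u\in R(w),\\ \max\{\varphi_u(w),H(w)\}&\text{otherwise.}\end{cases}$$

Evaluating these formulas from the leaves and tracing back the maxima gives all the $x^v$, and hence $x^*$, in $O(n^2)$ arithmetic operations and comparisons.

## 3. Packing with a prescribed family of subtrees

Let $\mathcal F$ be a family of subtrees of $R$ with real weights $c(T)$. The problem $P_1$ is to maximise $\sum_T c(T)x(T)$ over

$$Q_1=\Big\{x\in\mathbf R_+^{\mathcal F}:\ \sum_{T\ni v}x(T)\le a(v)\quad(v\in V)\Big\}.$$

In this section $x^v$ is the incidence vector of a heaviest collection of disjoint members of $\mathcal F$ lying in $R(v)$, and $H(v)$ is its weight.

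**Theorem 3** ([2, Theorem 2 and the preceding Claim]). *For nonnegative monotone $a$, the vector $\sum_v\delta(v)x^v$ is optimal in $P_1$. Every vertex of $Q_1$ has this form for some $c$.*

**Proof.** Feasibility follows as before. Given $x\in Q_1$, apply Lemma 1 with $U=\mathcal F$, taking $x(T,v)=x(T)$ for $v\in T$ and $x(T,v)=0$ otherwise. Since $T$ is connected, (ii) shows that the sets $X(T,v)$, $v\in T$, are all equal to one set $X(T)$, of length $x(T)$.

For each $t\ge 0$, the trees $T$ with $t\in X(T)$ are disjoint and lie in $\{v:a(v)>t\}$. Their total weight is therefore at most the sum of $H(v)$ over the vertices with $a(p(v))\le t<a(v)$. Integration gives $c\cdot x\le\sum_v\delta(v)H(v)$. The last assertion follows by choosing $c$ so that the given vertex is the unique optimum. ∎

## 4. Covering with a fork-free family of subtrees

Now let $\mathcal F$ cover $R$ and have costs $c(T)\ge0$. The problem $C_0$ is to find a cheapest subfamily that covers $R$.

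Two subtrees $T,T'$ have a *fork* if a path with both ends in $T\setminus T'$ meets a path with both ends in $T'\setminus T$. A family is *fork-free* if no two of its members have a fork. The key step in [2] is to shrink a fork-free cover to a partition, and it is carried out there by an exchange argument on an extremal partition. We split off one branch at a time instead.

**Lemma 4.** *If a fork-free family $\mathcal F$ covers $R$, then there are subtrees $B(T)\subseteq T$, $T\in\mathcal F$, some possibly empty, that partition $V$.*

**Proof.** We use induction on $|\mathcal F|$. Call a vertex of $T$ *private* if it lies in no other member. A member without private vertices can be discarded, so assume there is no such member. Let $k(T)$ be the deepest common ancestor of the private vertices of $T$. It lies on a path between two of them, possibly equal. Choose $T$ with $k=k(T)$ as far from $r$ as possible.

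We claim that $R(k)\subseteq T$. Otherwise take $z\in R(k)\setminus T$ and a member $T'$ containing $z$. There is then a path through $k$ with both ends in $T'\setminus T$:

- If $T'$ has a private vertex outside $R(k)$, join that vertex to $z$.
- If not, then $k(T')\in R(k)$, so $k(T')=k$ by the choice of $T$. A path between two private vertices of $T'$ will then do.

But $k$ also lies on a path between private vertices of $T$, and these belong to $T\setminus T'$. This is a fork, and the claim is proved.

Put $B(T)=R(k)$. If $k=r$, we are done. Otherwise the tree $R\setminus R(k)$ contains no private vertex of $T$, so the other members cover it. Their nonempty intersections with it are again fork-free, and induction applies. ∎

**Theorem 5** ([2, Theorem 5]). *For a fork-free family with nonnegative costs, $C_0$ can be solved in polynomial time. Given the incidence matrix, $O(n|\mathcal F|)$ arithmetic operations and comparisons suffice.*

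**Proof.** As in [2], consider partitions of $R$ into subtrees, called blocks, where each block is assigned to a member $T$ containing it and costs $c(T)$. Such a partition yields a cover of no greater cost. By Lemma 4, every cover yields a partition of no greater cost. So it suffices to find a cheapest partition.

Let $g(v)$ be the least cost of a partition of $R(v)$. Let $f_T(v)$ be the least cost when the block containing $v$ is assigned to $T$ and is not charged, with $f_T(v)=\infty$ if $v\notin T$. Each child of $v$ either lies in the block of $v$ or starts a new block. Hence

$$f_T(v)=\sum_{w\in S(v)}\min\{f_T(w),g(w)\}\quad(v\in T),\qquad g(v)=\min_{T\ni v}\big(c(T)+f_T(v)\big).$$

Computing $g(r)$ and tracing back takes the stated number of operations. ∎

## 5. Further remarks

*Equality constraints.* As noted in [2], one may require equality in (1) on a set $E\subseteq V$. Theorem 2 remains true if $x^v$ is chosen among the 1-packings of $R(v)$ that cover $E\cap R(v)$. Indeed, $x^*$ then satisfies the equalities. Also, for $w\in E$ the sets $X(u,w)$ fill $[0,a(w))$, so $z_t$ covers $w$ whenever $t<a(w)$. The rest of the proof is unchanged. In the recursion one puts $\varphi_0(w)=-\infty$ for $w\in E$.

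*Integer decompositions.* If $a$ and $x\in Q_2$ are integral, all endpoints in Lemma 1 can be chosen to be integers. Then $x=z_0+\dots+z_{m-1}$, where $m=\max_v a(v)$ and $z_i$ is a 1-packing of $\{v:a(v)>i\}$. The same holds for $Q_1$.

*Dual prices.* The prices $y(v)=H(v)-\sum_{w\in S(v)}H(w)$, on which the proof in [2] is built, can be recovered as a consequence. By Theorem 2 the optimal value is $\sum_v\delta(v)H(v)=a\cdot y$ for all nonnegative monotone $a$. Choose $a^\circ$ in the interior of this cone of capacities. Take an optimal dual solution for $a^\circ$, and let $y^\circ$ be its multipliers for (1).

Dual feasibility does not depend on $a$. So $a\cdot y^\circ\ge a\cdot y$ throughout the cone, with equality at the interior point $a^\circ$. This forces $y^\circ=y$, and this one dual solution is therefore optimal for every nonnegative monotone $a$. The same reasoning applies to $P_1$.
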